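# Fast Regression with $\ell_\infty$ Guarantee: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, let $x^*$ minimize $\|Ax-b\|_2$ and let $x'$ minimize $\|SAx-Sb\|_2$ for a random $S\in\mathbb R^{m\times n}$. The main theorem of Song, Ye, Yin and Zhang [SYYZ23] asserts that the subsampled randomized Hadamard transform (SRHT) with $m=O(\epsilon^{-2}d\log^3(n/\delta))$ rows gives

$$\|x'-x^*\|_\infty\le\frac{\epsilon}{\sqrt d}\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|$$

with probability $1-\delta$. We show that **this statement is false as printed**: for constant $\epsilon$, the standard SRHT needs $\Omega(d^{5/4})$ rows.

The statement becomes true, with the same row count, failure probability and $O(nd\log n)$ sketching time, if the $n$ equations are first put in random order. We give a short proof based on the Sherman–Morrison formula and a scalar martingale argument. It uses no subspace embedding theorem and no matrix concentration. We also determine, up to logarithmic factors, the range of $\epsilon$ in which the printed statement is valid.

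## 1 Introduction

Sketching speeds up least squares by replacing $n$ equations with $m\ll n$ random combinations of them. For $A\in\mathbb R^{n\times d}$ of full column rank, it replaces

$$x^*=\arg\min_x\|Ax-b\|_2\qquad\text{by}\qquad x'=\arg\min_x\|SAx-Sb\|_2 .$$

The classical analysis bounds the length of $x'-x^*$. If this error is spread evenly, a fixed direction $a\in\mathbb R^d$ should see only a $1/\sqrt d$ share of it:

$$|\langle a,x^*-x'\rangle|\le\frac{\epsilon}{\sqrt d}\cdot\|a\|_2\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|.\tag{1}$$

A union bound over the coordinate directions then gives the $\ell_\infty$ guarantee.

Price, Song and Woodruff [PSW17] introduced this question and settled it for Gaussian sketches. Using a Neumann series, they also stated (1) for the SRHT with $\epsilon^{-2}d^{1+o(1)}$ rows. Theorem 1.1 of [SYYZ23] lowers the count to $O(\epsilon^{-2}d\log^3(n/\delta))$. Its proof, however, applies a bound valid for *fixed* vectors to a vector built from $(A^\top S^\top SA)^{-1}$ (Lemma 3.1 there).

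We recall that a preprint of Song and Zhang [SZ26] points out this gap. It obtains $O(\epsilon^{-2}d\log d)$ rows from a different sketch, which combines a Hadamard transform, a permutation and Gaussian pooling, at an additional $\mathrm{poly}(d/\epsilon)$ cost in time. We cite it from memory and use nothing from it.

The gap cannot be closed for the sketch as defined, but one random permutation repairs the theorem. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,0.1)$ and $L:=\log(n/\delta)$. Sketches have $m\le n$ rows, in keeping with the setting $m\ll n$ of [SYYZ23].

**Theorem 1.1 (Nearly-optimal bound, corrected).** *There is an absolute constant $C$ with the following property. Let $S=\frac1{\sqrt m}PHD\Pi$ be an SRHT preceded by a uniformly random permutation (Definition 2.1), with*

$$m\ge C\epsilon^{-2}d\log^3(n/\delta).$$

*Then for any fixed $A,b,a$, inequality (1) holds with probability at least $1-\delta$.*

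**Theorem 1.2 (The permutation cannot be dropped).** *There is an absolute constant $C_0$ with the following property. Let $B$ and $n\ge8B$ be powers of two, and let $d=3B+1$. There are $A\in\mathbb R^{n\times d}$ and $b\notin\mathrm{range}(A)$ such that, whenever $C_0d\le m\le d^{4/3}/C_0$, the SRHT built from the Walsh–Hadamard matrix satisfies*

$$|x'_d-x^*_d|\ge\frac1{25}\Big(\frac dm\Big)^2\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|$$

*with probability at least $0.9$.*

Take $n=\Theta(d^3)$, constant $\epsilon$ and $\delta$, and $m=\Theta(d\log^3n)$. The factor in Theorem 1.2 is then $\Omega(\log^{-6}d)$, whereas (1) requires $O(d^{-1/2})$. This refutes [SYYZ23, Theorem 1.1]. Repeated rows have probability $o(1)$ here, so sampling without replacement does not help. The example also contradicts [PSW17, Theorem 10]. The proof of Lemma 9 there treats signs as independent even when their summation indices coincide.

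**Theorem 1.3 (What holds without the permutation).** *For the SRHT itself, (1) holds with probability at least $1-\delta$ once*

$$m\ge C\big(\epsilon^{-2}dL^3+\epsilon^{-1/2}d^{5/4}L\big).$$

**Remark 1.4.** By Theorems 1.2 and 1.3, the printed statement is true for $\epsilon\le L^{4/3}d^{-1/6}$, and fails in general once $\epsilon$ exceeds a large constant times $L^2d^{-1/6}$. Theorem 1.1 covers every $\epsilon$ and does not need the assumption $n\le\exp(d)$ of [SYYZ23]. Its sketch still has entries $\pm1/\sqrt m$, and with the Walsh–Hadamard matrix $SA$ still takes $O(nd\log n)$ time.

The proof of Theorem 1.1 has two steps. First, applying $HD\Pi$ to an orthonormal basis of the data gives rows of nearly equal length that are nearly orthogonal. Second, we reveal how often each row is sampled, one row at a time. Each step changes the inverse Gram matrix by a rank-one term with almost zero mean, and the unrevealed rows stay nearly orthogonal in the new inner product.

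Several ingredients have precedents. The permuted SRHT appears in the asymptotic analyses [DL19, LLDP20], which build on [AF14]. Our centering is the coherent potential approximation of [Sov67]. Related normalizations are combined with Sherman–Morrison in work on the bias of sketched estimators [DLDM21, NGDL26]. Martingale arguments of a similar kind are used for randomized elimination in [KS16] and for resolvent entries in [vSW19].

**Roadmap.** Section 2 fixes notation and tools. Section 3 proves three lemmas, and Section 4 combines them into Theorem 1.1. The remainder is not needed for that proof: Section 5 gives the counterexample, Section 6 concludes, and Appendix A proves Theorem 1.3.

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$ and $e_i$ for the standard basis vectors. The spectral norm, Frobenius norm and pseudoinverse are $\|\cdot\|$, $\|\cdot\|_F$ and $A^\dagger$. Constants hidden in $\lesssim$ and $O(\cdot)$ are absolute. They do not depend on the constant $C$ in a lower bound on $m$, which is always chosen last and sufficiently large.

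### 2.1 Sketching matrices

**Definition 2.1 (SRHT and permuted SRHT).** Let $H\in\{\pm1\}^{n\times n}$ satisfy $H^\top H=nI$. Draw the following independently:

- $P\in\{0,1\}^{m\times n}$, whose rows are independent and uniform in $\{e_1^\top,\dots,e_n^\top\}$;
- $D=\mathrm{diag}(\sigma)$, with $\sigma$ uniform in $\{\pm1\}^n$;
- a uniform $n\times n$ permutation matrix $\Pi$.

The *SRHT* is $\frac1{\sqrt m}PHD$, and the *permuted SRHT* is $\frac1{\sqrt m}PHD\Pi$.

The usual choice of $H$ is the *Walsh–Hadamard matrix* $H_{x,y}=(-1)^{\langle x,y\rangle}$, indexed by $\mathbb F_2^{\log_2n}$. Theorems 1.1 and 1.3 hold for every $H$.

### 2.2 Probability tools

**Lemma 2.2 (Hoeffding [Hoe63]).** *If $Z_i$ are independent and centered with $|Z_i|\le z_i$, then $\Pr[|\sum_iZ_i|>\sqrt{2t}\,\|z\|_2]\le2e^{-t}$.*

**Lemma 2.3 (Hanson–Wright, see [RV13]).** *For a fixed matrix $R$, a uniform sign vector $\sigma$ and $t\ge1$, we have $|\sigma^\top R\sigma-\operatorname{tr}R|\lesssim t\|R\|_F$ with probability at least $1-2e^{-t}$.*

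## 3 $\ell_\infty$ guarantee via rank-one updates

In the next lemma, $w_1,\dots,w_n$ are the rows available for sampling. The vectors $w_{n+1},w_{n+2}$ are test directions and are never sampled.

**Lemma 3.1 (Core lemma).** *Let $\nu\ge1$, and let $w_1,\dots,w_{n+2}\in\mathbb R^k$ satisfy $\sum_{i=1}^nw_iw_i^\top=nI$ and*

$$|\langle w_i,w_j\rangle-k\cdot\mathbf 1_{i=j}|\le\nu\qquad\text{for all }i\in[n],\ j\in[n+2].\tag{2}$$

*Suppose $C(k+\nu^2L)\le m\le n$. Let $N_i$ count the occurrences of $i$ in $m$ independent uniform draws from $[n]$. Then there is $\lambda\in[m/2,m]$ such that, with probability at least $1-\delta/2$, the matrix $M=\frac1\lambda\sum_{i=1}^nN_iw_iw_i^\top$ is invertible and*

$$|w_i^\top(M^{-1}-I)w_j|\lesssim\nu^2\sqrt{L/m}\qquad\text{for }i,j\in\{n+1,n+2\}.$$

*Proof.* We take the $N_i$ to be independent Poisson variables of mean $m/n$. Conditioning on $\sum_iN_i=m$ recovers the true law. This event has probability at least $1/(e\sqrt m)$ by Stirling's bound, so we will multiply the failure probability by $e\sqrt m$ at the end.

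**Centering one step.** For $N\sim\mathrm{Poisson}(m/n)$, $\lambda\in[m/2,m]$ and $q\in[0,n/2]$, put

$$\xi=\frac N\lambda-\frac1n,\qquad\phi_q=\phi_q(\xi)=\frac{\xi}{1+q\xi}.$$

Since $1+q\xi\ge1/2$, we have $|\phi_q|\le2|\xi|$. Also $\mathbb E\xi^2\le\frac m{n\lambda^2}+\frac1{n^2}\le\frac5{mn}$. The identity $\phi_q-\phi_{q'}=(q'-q)\phi_q\phi_{q'}$ therefore gives

$$|\mathbb E\phi_q-\mathbb E\phi_{q'}|\le\frac{20|q-q'|}{mn}.\tag{3}$$

Note that $\phi_k\le\phi_0=\xi$. At $\lambda=m$ this gives $\mathbb E\phi_k\le0$. At $\lambda=m/2$, (3) gives $\mathbb E\phi_k\ge\frac1n-\frac{20k}{mn}\ge0$. By continuity we can fix $\lambda$ with $\mathbb E\phi_k=0$.

Now let $q\ge0$ satisfy $|q-k|\le2\nu$, which implies $q\le n/2$, and let $Y=m\phi_q$. By (3), $|\mathbb EY|\le40\nu/n$. Moreover $|Y|\le4N+2m/n$, and $\Pr[N=j]\le(m/n)/j!$ for $j\ge1$. Hence $\mathbb E[Y^2e^{|Y|}]\le C_1m/n$ for an absolute constant $C_1$. From $e^x\le1+x+x^2e^{|x|}$ we obtain

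$$\mathbb E\exp(\theta m\phi_q)\le\exp\Big(\frac{40\nu|\theta|+C_1m\theta^2}{n}\Big)\qquad\text{for }|\theta|\le1.\tag{4}$$

**Revealing the rows.** Let $\xi_s=N_s/\lambda-1/n$ and

$$M_t=I+\sum_{s\le t}\xi_sw_sw_s^\top,\qquad g_t(i,j)=w_i^\top M_t^{-1}w_j.$$

Then $M_0=I$ and $M_n=M$. Set $\theta=\sqrt{L/m}$ and $\eta=4(C_1+50)\nu^2\theta$. The lower bound on $m$ ensures $\eta\le\nu$, and hence $\theta\le\nu\theta\le1$.

Call time $t$ *good* if $M_t\succ0$ and $|g_t(i,j)-g_0(i,j)|\le\eta$ for all $i,j>t$. Time $0$ is good, and we must show that time $n$ is good. Let $\tau$ be the first time that is not good, with $\tau=\infty$ if there is none.

Suppose time $s-1$ is good. By (2), the number $q_s=g_{s-1}(s,s)\ge0$ is within $2\nu$ of $k$. Thus $1+q_s\xi_s\ge1/2$, so $M_s\succ0$, and the Sherman–Morrison formula gives

$$g_s(i,j)-g_{s-1}(i,j)=-g_{s-1}(i,s)\,g_{s-1}(s,j)\cdot\phi_{q_s}(\xi_s).\tag{5}$$

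For $i,j>s$, each of the two factors $g_{s-1}$ on the right has absolute value at most $2\nu$, again by (2).

Fix $t\in[n]$ and $i,j>t$. Summing (5),

$$Z:=\frac m{4\nu^2}\big(g_{\min(t,\tau)}(i,j)-g_0(i,j)\big)=\sum_{s\le\min(t,\tau)}\beta_s\cdot m\phi_{q_s}(\xi_s).$$

Here $\beta_s\in[-1,1]$, $q_s$ and the event $\{s\le\tau\}$ are determined by $N_1,\dots,N_{s-1}$. Applying (4) conditionally to each term gives

$$\mathbb Ee^{\pm\theta Z}\le\exp(40\nu\theta+C_1m\theta^2)\le e^{(C_1+40)L}.$$

By Markov's inequality, $\Pr[\theta|Z|>(C_1+50)L]\le2e^{-10L}$. This event says exactly that $|g_{\min(t,\tau)}(i,j)-g_0(i,j)|>\eta$.

If $\tau\le n$, the event occurs for $t=\tau$ and some $i,j>t$. The failure probability under the true law is therefore at most $e\sqrt m\cdot n(n+2)^2\cdot2e^{-10L}\le\delta/2$. ∎

Next we express the regression error through two entries of an inverse. Let $U$ be an orthonormal basis of $\mathrm{range}(A)$. Write $b-Ax^*=\rho z$, where $\rho=\|Ax^*-b\|_2$ and $z$ is a unit vector orthogonal to $\mathrm{range}(A)$. From now on, $k=d+1$ and $V=[U\ \ z]\in\mathbb R^{n\times k}$.

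**Lemma 3.2.** *There is a unit vector $c\perp e_k$, not depending on $S$, with the following property. If a positive multiple $M$ of $V^\top S^\top SV$ is invertible, then $x'$ is unique and*

$$|\langle a,x^*-x'\rangle|\le\frac{|c^\top M^{-1}e_k|}{e_k^\top M^{-1}e_k}\cdot\|a\|_2\cdot\rho\cdot\|A^\dagger\|.$$

*Proof.* Since $A^\dagger z=0$, we can write $a^\top A^\dagger V=\alpha c^\top$ with $c\perp e_k$ a unit vector and $0\le\alpha\le\|a\|_2\|A^\dagger\|$.

Invertibility of $M$ implies that $SA$ has full column rank. Write $b-Ax'=Vy$, so that $y_k=\rho$. The normal equations $U^\top S^\top SVy=0$ say that $My$ is a multiple of $e_k$. Hence $y=\rho M^{-1}e_k/(e_k^\top M^{-1}e_k)$. Finally,

$$\langle a,x^*-x'\rangle=a^\top A^\dagger(b-Ax')=\alpha\,c^\top y.\qquad∎$$

### 3.1 Inner product bound for the permuted SRHT

**Lemma 3.3.** *Let $w_1^\top,\dots,w_n^\top$ be the rows of $HD\Pi V$. For fixed $i,j\in[n]$ and a fixed unit vector $y$, each of the bounds*

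$$|\langle w_i,y\rangle|\lesssim\sqrt L,\qquad|\langle w_i,w_j\rangle-k\cdot\mathbf 1_{i=j}|\lesssim\sqrt k\,L$$

*fails with probability at most $4e^{-10L}$. Randomness of $\Pi$ is needed only for the second bound with $i\ne j$.*

*Proof.* Condition on $\Pi$. The sum $\langle w_i,y\rangle=\sum_s\sigma_sH_{is}(\Pi Vy)_s$ has a unit coefficient vector, so Lemma 2.2 gives the first bound.

Let $K=\Pi VV^\top\Pi^\top$, a projection of rank $k$. Then

$$\langle w_i,w_j\rangle=\sum_{s,t}\sigma_s\sigma_tH_{is}K_{st}H_{jt}$$

is a quadratic form whose matrix has Frobenius norm $\sqrt k$. By Lemma 2.3, it is within $O(\sqrt kL)$ of the trace $T=\sum_sH_{is}H_{js}K_{ss}$. If $i=j$, then $T=k$.

If $i\ne j$, exactly half of the products $H_{is}H_{js}$ equal $+1$. Pair each such position $s$ with a position $s'$ where the product is $-1$. Swapping each pair independently with probability $1/2$ preserves the law of $\Pi$. It turns $T$ into a sum of independent signs with coefficients $K_{ss}-K_{s's'}$. The squares of these coefficients add up to at most $\sum_sK_{ss}^2\le k$, so Lemma 2.2 gives $|T|\lesssim\sqrt{kL}$. ∎

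## 4 Put things together

*Proof of Theorem 1.1.* Let $w_1^\top,\dots,w_n^\top$ be the rows of $HD\Pi V$, and let $N_i$ be the number of times $P$ selects row $i$. Then

$$\sum_{i=1}^nw_iw_i^\top=nI,\qquad V^\top S^\top SV=\frac1m\sum_{i=1}^nN_iw_iw_i^\top.$$

Append $w_{n+1}=\sqrt{kL}\,c$ and $w_{n+2}=\sqrt{kL}\,e_k$. By Lemma 3.3 and a union bound, (2) holds with $\nu=\Theta(\sqrt kL)$, except with probability $\delta/2$. Fix such $D$ and $\Pi$.

Since $k+\nu^2L\lesssim dL^3$, Lemma 3.1 applies. Divide its conclusion by $kL$. Except with a further probability $\delta/2$,

$$\max\big\{|c^\top M^{-1}e_k|,\ |e_k^\top M^{-1}e_k-1|\big\}\le O\big(\sqrt{L^3/m}\big)\le\frac\epsilon{2\sqrt d},$$

where the last step uses $m\ge C\epsilon^{-2}dL^3$. Lemma 3.2 now gives (1). ∎

## 5 Lower bound for SRHT without the permutation

We construct an instance in which the signs $D$ cancel and the error is governed by harmonic means of sample counts. For $N\in\mathbb Z_{\ge0}^4$, define

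$$h(N)=\min\Big\{\sum_{v=1}^4N_vg_v^2:\ \sum_{v=1}^4g_v=4\Big\}.$$

If all $N_v>0$, the minimizer has $g_v\propto1/N_v$ and $h(N)=16/\sum_vN_v^{-1}$. Otherwise $h(N)=0$. In both cases some minimizer lies in $[0,4]^4$. Raising one count by one therefore changes $h$ by an amount in $[0,16]$.

**Lemma 5.1.** *If $N_1,\dots,N_4$ are independent Poisson variables of mean $\mu\ge1$, then*

$$\mathbb Eh(N)=4\mu-3-\frac3{2\mu}+O(\mu^{-3/2}).$$

*Proof.* Write $N_v=\mu(1+y_v)$ and $s_r=\frac14\sum_vy_v^r$. For $\|y\|_\infty\le1/2$, Taylor expansion of $(\frac14\sum_v(1+y_v)^{-1})^{-1}$ gives

$$\begin{aligned}\frac h{4\mu}={}&1+s_1+(s_1^2-s_2)+(s_3-2s_1s_2+s_1^3)\\&+(-s_4+s_2^2+2s_1s_3-3s_1^2s_2+s_1^4)+O(\|y\|_\infty^5).\end{aligned}$$

The same estimate holds for $\|y\|_\infty>1/2$, because $0\le h/(4\mu)\le1+s_1$.

The first four moments of $y_v$ are $0$, $\mu^{-1}$, $\mu^{-2}$ and $3\mu^{-2}+\mu^{-3}$. Also $\mathbb E\|y\|_\infty^5=O(\mu^{-5/2})$. So $\mathbb Es_1=0$, and the three brackets have expectations

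$$\Big(\frac14-1\Big)\frac1\mu,\qquad\Big(1-\frac12+\frac1{16}\Big)\frac1{\mu^2},\qquad\Big(-3+\frac32+\frac32-\frac98+\frac3{16}\Big)\frac1{\mu^2}+O(\mu^{-3}).$$

Their sum is $-\frac3{4\mu}-\frac3{8\mu^2}+O(\mu^{-3})$. Multiplying by $4\mu$ finishes the proof. ∎

*Proof of Theorem 1.2.* **The instance.** Split each index of $H$ into four blocks of bits $(u,v,w,\ast)$. Here $u\in\mathbb F_2^{\log_2B}$, $v\in\mathbb F_2^2$, $w\in\mathbb F_2$, and $\ast$ holds any remaining bits.

The first $3B$ columns of $A$ are the vectors $e_{(u,v,0,0)}$ with $v\ne0$. With $i=(0,0,0,0)$ and $j=(0,0,1,0)$, the last column of $A$ is $e_i+e_j$, and $b=e_i-e_j$. Then

$$x^*=0,\qquad\|Ax^*-b\|_2=\sqrt2,\qquad\|A^\dagger\|=1.$$

We have $PHe_i=\mathbf 1$, the all-ones vector. The vector $\chi=PHe_j$ lists the signs $(-1)^w$ of the sampled rows. Let $Q$ project onto the orthogonal complement of the first $3B$ columns of $SA$. It depends only on the blocks $(u,v)$ of the sampled rows.

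After minimizing over the other coordinates, $x'_d$ minimizes

$$\|Q\big(x_d(\sigma_i\mathbf 1+\sigma_j\chi)-(\sigma_i\mathbf 1-\sigma_j\chi)\big)\|_2.$$

Therefore

$$x'_d\cdot\|Q(\sigma_i\mathbf 1+\sigma_j\chi)\|_2^2=\|Q\mathbf 1\|_2^2-\|Q\chi\|_2^2.\tag{6}$$

The squared norm on the left is at most $4m$. We estimate the two terms on the right.

**The term $\|Q\chi\|_2^2$.** The vector $\chi$ is a uniform sign vector independent of $Q$. Given $Q$, the form $\chi^\top Q\chi$ has mean $\operatorname{tr}Q\ge m-3B$ and variance at most $2\|I-Q\|_F^2\le6B$. By Chebyshev's inequality, with probability at least $0.95$,

$$\|Q\chi\|_2^2\ge m-3B-O(\sqrt B).\tag{7}$$

**The term $\|Q\mathbf 1\|_2^2$.** As functions of the row index, the first $3B$ columns of $HDA$ span exactly the functions $f(u,v)$ with $\sum_vf(u,v)=0$ for every $u$. Let $N_{u,v}$ count the sampled rows whose first two blocks are $(u,v)$. Then

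$$F:=\|Q\mathbf 1\|_2^2=\min_f\sum_{u,v}N_{u,v}(1-f(u,v))^2=\sum_uh(N_{u,\cdot}).$$

Adding, removing or replacing one sample changes $F$ by at most $16$. The Efron–Stein inequality thus gives $\operatorname{Var}F\le128m$.

Using $m'\sim\mathrm{Poisson}(m)$ samples instead of $m$ changes $\mathbb EF$ by at most $16\,\mathbb E|m'-m|\le16\sqrt m$. It also makes the counts independent Poisson variables of mean $\mu=m/(4B)$. By Lemma 5.1 and Chebyshev's inequality, with probability at least $0.95$,

$$\|Q\mathbf 1\|_2^2\le m-3B-\big(6-O(\mu^{-1/2})\big)\frac{B^2}m+O(\sqrt m).\tag{8}$$

**Combining the estimates.** Since $d/4\le B\le d/3$, the assumed range of $m$ gives $\mu\ge3C_0/4$ and $\sqrt m\le16C_0^{-3/2}B^2/m$. For large $C_0$, (7) and (8) show that the right side of (6) is at most $-4B^2/m$. Hence $|x'_d|\ge B^2/m^2\ge d^2/(16m^2)$. The theorem follows because $16\sqrt2<25$. ∎

## 6 Conclusion

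The row count $O(\epsilon^{-2}d\log^3(n/\delta))$ announced in [SYYZ23] is correct for the SRHT once the equations are shuffled, and the proof needs only scalar concentration and rank-one updates. Without shuffling, the additive structure of the Walsh–Hadamard matrix can place an error of order $(d/m)^2$ on a single coordinate. For constant $\epsilon$, the correct exponent of $d$ is then $5/4$. We make no claim about the circulant and tensor sketches of [SYYZ23].

## Appendix

**Roadmap.** Section A proves Theorem 1.3 by expanding the inverse to third order. This is the only place where matrix concentration is used.

## A Upper bound for SRHT without the permutation

**Lemma A.1 (Matrix Bernstein [Tro12]).** *Let $X_j$ be independent, centered, symmetric $k\times k$ matrices with $\|X_j\|\le r$ and $\|\sum_j\mathbb EX_j^2\|\le s^2$. Then $\|\sum_jX_j\|\lesssim s\sqrt t+rt$ with probability at least $1-2ke^{-t}$.*

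The case $k=1$ is the scalar Bernstein inequality.

*Proof of Theorem 1.3.* Suppose first that $d\le L^2$. The trace in Lemma 3.3 then satisfies $|T|\le k\lesssim\sqrt kL$ even for $\Pi=I$, so Section 4 applies unchanged.

Now let $d>L^2$. By Lemma 3.3 with $\Pi=I$, except with probability $\delta/2$, all rows of $HDV$ satisfy

$$\big|\|w_i\|_2^2-k\big|\lesssim\sqrt dL,\qquad\|w_i\|_2^2\lesssim d,\qquad|\langle w_i,c\rangle|+|\langle w_i,e_k\rangle|\lesssim\sqrt L.$$

Fix such a $D$. Let $v_1,\dots,v_m$ be the sampled rows, and define

$$X_j=\frac1m(v_jv_j^\top-I),\qquad\Delta_J=\sum_{j\in J}X_j,\qquad\Delta=\Delta_{[m]},\qquad M=I+\Delta=V^\top S^\top SV.$$

Each concentration bound below is used with failure probability $O(e^{-10L})$.

For any fixed $J$, Lemma A.1 with $r,s^2\lesssim d/m$ gives $\|\Delta_J\|\le O(\sqrt{dL/m})\le1/2$. In particular, $e_k^\top M^{-1}e_k\ge2/3$ and

$$c^\top M^{-1}e_k=\sum_{p=1}^3(-1)^pc^\top\Delta^pe_k+O\big((dL/m)^2\big).\tag{9}$$

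We claim that the sum in (9) is $O(L/\sqrt m)$. Expand the powers and group the terms according to which indices coincide. There are eight patterns, in which different letters denote different indices:

$$j,\quad jl,\quad jlr,\quad jjl,\quad jll;\qquad\quad jj,\quad jjj;\qquad\quad jlj.$$

**Decoupling.** We use the standard random partition argument. For a pattern with $q$ distinct letters, color $[m]$ independently and uniformly with $q$ colors, and restrict each letter to its own color class. The original sum is $q^q$ times the average of the restricted sums.

It suffices to bound the restricted sum for each fixed coloring. Indeed, Markov's inequality then shows that, except with probability $O(e^{-5L})$, the bound fails for at most an $e^{-5L}$ fraction of colorings. Every restricted sum is $O(d^3)$, because $\sum_j\|X_j\|\lesssim d$. The exceptional colorings thus contribute $O(d^3n^{-5})=O(1/\sqrt m)$.

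**Patterns $j$, $jl$, $jlr$, $jjl$, $jll$.** Here the first or last letter occurs only once. The restricted sum is therefore $y^\top\Delta_Je_k$ or $y^\top\Delta_Jc$, where $y$ is independent of the samples in $J$. We have $\|y\|_2\lesssim1$, since for each other class $J'$,

$$\|\Delta_{J'}\|\le\frac12,\qquad\Big\|\sum_{j\in J'}X_j^2\Big\|\lesssim\frac dm(1+\|\Delta_{J'}\|)\lesssim1.$$

Given $y$, the summands are centered, have size $O(\sqrt{dL}/m)$, and have variance $O(L/m^2)$. The scalar Bernstein inequality bounds their sum by $O(L/\sqrt m+\sqrt dL^{3/2}/m)=O(L/\sqrt m)$.

**Patterns $jj$, $jjj$.** Since $c\perp e_k$, we have $c^\top X_j^pe_k=f_p(\|v_j\|_2^2)\cdot c^\top X_je_k$, where

$$f_2(s)=\frac{s-2}m,\qquad f_3(s)=\frac{s^2-3s+3}{m^2}.$$

Moreover $|f_p(k)|\le1$, $|f_p(\|v_j\|_2^2)-f_p(k)|\lesssim\sqrt dL/m$, and $|c^\top X_je_k|\lesssim L/m$. The sum over $j$ is therefore

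$$f_p(k)\,c^\top\Delta e_k+O(\sqrt dL^2/m)=O(L/\sqrt m).$$

**Pattern $jlj$.** The restricted sum is $\sum_{l\in J'}\operatorname{tr}(X_lR)$, where $R=\sum_{j\in J}X_je_kc^\top X_j$. When $\|\Delta_J\|\le1/2$, every unit vector $y$ satisfies

$$\sum_{j\in J}(y^\top X_je_k)^2\lesssim\frac1{m^2}\sum_{j\in J}\big(L\langle y,v_j\rangle^2+1\big)\lesssim\frac Lm,$$

and the same holds with $c$ in place of $e_k$. By Cauchy–Schwarz, $\|R\|\lesssim L/m$.

Given $R$, the terms $\operatorname{tr}(X_lR)=(v_l^\top Rv_l-\operatorname{tr}R)/m$ are independent, centered, and of size $O(dL/m^2)=O(1/m)$. Lemma 2.2 bounds their sum by $O(\sqrt{L/m})$. This proves the claim.

By (9), the ratio in Lemma 3.2 is $O(L/\sqrt m+(dL/m)^2)$. The assumption on $m$ makes this at most $\epsilon/\sqrt d$. The total failure probability is $\delta/2+O(e^{-5L})\le\delta$, since $n\ge m\ge C$. ∎

## References

- [AF14] G. W. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.*, 2014. arXiv:1302.5688.
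- [DL19] E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. *NeurIPS*, 2019.
- [DLDM21] M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- [KS16] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.
- [LLDP20] J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. arXiv:2002.00864, 2020.
- [NGDL26] C. Niu, S. Garg, M. Dereziński and Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026.
- [PSW17] E. Price, Z. Song and D. P. Woodruff. Fast regression with an $\ell_\infty$ guarantee. *ICALP*, 2017. Numbering follows arXiv:1705.10723.
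- [RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [Sov67] P. Soven. Coherent-potential model of substitutional disordered alloys. *Phys. Rev.*, 1967.
- [SYYZ23] Z. Song, M. Ye, J. Yin and L. Zhang. A nearly-optimal bound for fast regression with $\ell_\infty$ guarantee. arXiv:2302.00248, 2023.
- [SZ26] Z. Song and L. Zhang. Hadamard flattening and Gaussian pooling sketch for least squares with coordinate-wise guarantee. Preprint, 2026. Cited from memory; details not verified.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [vSW19] P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.
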